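# Exact significance testing in quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volgushev, Birke, Dette and Neumeyer used a stochastic expansion of a marked empirical process to test whether a predictor $Z$ can be dropped from a nonparametric quantile regression on $(X,Z)$. We prove that a corrected process has the same expansion simultaneously for all curves in a finite sample confidence set, provided that the quantile curve has Hölder smoothness $s>d=\dim X$. No smoothness of the design is needed. The resulting test keeps its level in finite samples, for every design and every error distribution, and it loses no asymptotic local power. We also prove that no test has both properties if $s\le d$. When the dimension $p$ of $Z$ grows, the test attains the optimal detection rate $\sqrt{p/n}$.

## 1 Introduction

Nonparametric estimates lose accuracy quickly as predictors are added, so one wants to know which predictors can be left out. For the conditional mean this question has a large literature [see Delgado and González Manteiga (2001), Lavergne et al. (2015) or Song and Yuan (2026)]. For a conditional quantile, Jeong et al. (2012) proposed a test that smooths over all predictors.

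Volgushev et al. (2013), cited below as VBDN, smooth only over the $d$-dimensional predictor $X$ that remains under the null hypothesis. Let $q$ be the conditional $\tau$-quantile of $Y$ given $X$, and let $\varepsilon=Y-q(X)$. They sum the estimated residual signs over sets $\{X\in\Theta,\ Z\le z\}$. Their main result, Theorem 3.2, says that after boundary trimming this process equals
$$
\frac1n\sum_{i=1}^n(I\{\varepsilon_i\le0\}-\tau)I\{X_i\in\Theta\}\big(I\{Z_i\le z\}-F_{Z|X,\varepsilon}(z|X_i,0)\big)+o_P(n^{-1/2}).\tag{1.1}
$$
The test therefore detects alternatives at the parametric rate. However, the theorem requires more than $3d/2+1$ derivatives of both the conditional distribution function and the design density, and it controls the level only in the limit. Later methods based on orthogonal scores need less smoothness, since their usual nuisance rate $o(n^{-1/4})$ corresponds to $s>d/2$ [see Chernozhukov et al. (2018) and Belloni et al. (2019)]. Their level is again asymptotic, and for quantiles it depends on the regularity of the error density.

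Finite sample inference exists for parametric quantile models, because the signs at the true curve are Bernoulli variables [see Chernozhukov et al. (2009) and Coudin and Dufour (2009)]. There, nuisance parameters are removed by projection, which is in general conservative.

This paper determines when finite sample validity is free of asymptotic cost in the nonparametric problem. There are three results.

1. If $s>d$, a corrected process has the expansion (1.1) uniformly over a confidence set for $q$. This gives an exact test with the same local power as the test of VBDN, under weaker assumptions.
2. If $s\le d$, no exact test achieves this. If $s<d$, no exact test has nontrivial power against quantile shifts of order $n^{-1/2}$.
3. If $Z$ has growing dimension $p$, the test has the optimal rate $\sqrt{p/n}$. Remark 3.7 of VBDN gives $p/\sqrt n$.

To our knowledge, neither such a test nor the threshold $s=d$ for exact tests was known. Several ingredients are borrowed. Maximizing a p-value over a confidence set is due to Berger and Boos (1994), and Chaudhuri and Zivot (2011) combined such a step with an efficient score in finite-dimensional asymptotic problems. Our confidence set adapts the sample splitting of Wasserman et al. (2020). Projected weights appear in Escanciano and Goh (2014), Belloni et al. (2019) and Song and Yuan (2026). The lower bound bends a smooth curve around random points, as in the classical proof that smooth subgraphs fail to be Donsker for $s\le d$ [see Dudley (1999), and also Arias-Castro et al. (2005)].

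Section 2 defines the process and Section 3 gives its expansion. Section 4 treats the test and its optimality. Proofs are in Appendix A, and the results we quote are stated in Appendix B.

## 2 Model, assumptions and test statistic

We observe $n\ge8$ independent copies of $(Y,W)$, where $W=(X,Z)$ and $X\in[0,1]^d$. Fix $\tau,\alpha\in(0,1)$ and put
$$
\psi_g=I\{Y\le g(X)\}-\tau,\qquad \rho_g=(g(X)-Y)\psi_g .
$$
Let $\underline s=\lceil s\rceil-1$. The ball $\mathcal Q=\mathcal Q(s,L)$ consists of the functions on $[0,1]^d$ whose derivatives of orders $0,\dots,\underline s$ are bounded by $L$, and whose derivatives of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$. The hypothesis is
$$
H_0:\quad E[\psi_q\mid X,Z]=0\ \text{ a.s. for some }q\in\mathcal Q .
$$

Let $\mathcal W$ be a class of indicator functions of $W$, such as $w=I\{X\in\Theta\}I\{Z\le z\}$. We write $Pf$ for the integral over a new observation, also when $f$ is random, and $\|f\|^2=Pf^2$. Suprema and minimizers are taken to be measurable.

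Put $\ell=\log n$ and $m=\lfloor n/\ell\rfloor$. Split the sample into consecutive blocks of sizes $m$, $m$ and $N=n-2m$, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. The first two blocks form the *pilot sample*. The full empirical measure is $\mathbb P_n$.

**The confidence set.** Let $\hat q$ minimize $\mathbb P_1\rho_g$ over $\mathcal Q$, and define
$$
\mathcal C_n=\Big\{g\in\mathcal Q:\ \mathbb P_3[\psi_g(g-\hat q)]\le\Big(\frac{\log(n/\alpha)}{2N}\,\mathbb P_3(g-\hat q)^2\Big)^{1/2}\Big\}.
$$
This set contains $\hat q$, so it is never empty.

**The weights.** Partition $[0,1]^d$ into $k=\lceil n^{1/(2d)}\rceil^d\asymp\sqrt n$ equal cubes. For a cube $A$, let $e_A$ be the vector of monomials of degree at most $d$ in the coordinates of $A$ rescaled to $[0,1]^d$, with $e_A=0$ outside $A$. Put
$$
b=n^{-1/6},\qquad \omega=\frac{I\{|Y-\hat q(X)|\le b\}}{2b},\qquad \hat G_A=k\,\mathbb P_2[\omega e_Ae_A^t].
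$$
A cube is *retained* if $k\mathbb P_2(X\in A)\le\ell$ and $\lambda_{\min}(\hat G_A)\ge1/\ell$. Let $\hat D$ be the union of the retained cubes. Let $V$ be the space of functions that are polynomials of degree at most $d$ on each retained cube and vanish off $\hat D$. Define
$$
\hat\pi_w=\arg\min_{u\in V}\mathbb P_2[\omega(w-u)^2],\qquad \hat w=w1_{\hat D}(X)-\hat\pi_w(X).
$$

**The statistic.** The process and its Kolmogorov–Smirnov functional are
$$
T_n(g,w)=\mathbb P_3[\psi_g\hat w],\qquad K_n=\inf_{g\in\mathcal C_n}\sup_{w\in\mathcal W}|T_n(g,w)| .
$$
No smoothing over $Z$ takes place.

## 3 Main asymptotic results

The following conditions are used for asymptotic statements only. The level of the test does not depend on them.

- **(A1)** $Y$ has a conditional density $f(y|W)$ that is bounded by $M$ and $M$-Lipschitz in $y$.
- **(A2)** Some $q\in\mathcal Q$ satisfies $E[\psi_q|X]=0$, and $f_0=f(q(X)|W)$ satisfies $E[f_0|X]\ge1/M$.
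- **(A3)** $X$ has a Lebesgue density $f_X$.
- **(S)** $N_{[\,]}(\epsilon,\mathcal W,L^2(P))\le C\epsilon^{-a}$ for $0<\epsilon\le1$ and some constants $C,a$.

Define $\pi_w=E[f_0w|X]/E[f_0|X]$. For $w=I\{X\in\Theta\}I\{Z\le z\}$, Bayes' formula gives $\pi_w=I\{X\in\Theta\}F_{Z|X,\varepsilon}(z|X,0)$. Thus the leading term of (1.1) is $\mathbb P_n[\psi_q(w-\pi_w)]$.

**Remark 3.1.** Suppose that the assumptions of VBDN hold on the whole support of $X$, with smoothness understood on a neighbourhood of it. Then the conditions above hold for large $n$ with $s=d+1$ and $L=\log n$. Indeed, a Lipschitz density is bounded, and $q$ is smooth by the implicit function theorem. We need no smoothness of $f_X$, no upper or lower bound on $f_X$, and no continuity of $F_{Z|X,\varepsilon}$. Only $q$ has to be smooth in $x$.

**Theorem 3.2.** *Let $s>d$ and $L=O(\log n)$, and assume (A1)–(A3) and (S). Then $P(X\in\hat D)\to1$ in probability and, whether or not $H_0$ holds,*
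$$
\sup_{g\in\mathcal C_n}\sup_{w\in\mathcal W}\Big|T_n(g,w)-P[\psi_qw1_{\hat D}]-(\mathbb P_n-P)[\psi_q(w-\pi_w)]\Big|=o_P(n^{-1/2}).
$$

The proof shows that $\{\psi_q(w-\pi_w)\}$ is a Donsker class. Under $H_0$ both expectations in the display vanish, which gives the next statement.

**Corollary 3.3.** *If in addition $H_0$ holds, then for any choice of $g_n\in\mathcal C_n$ the process $\sqrt nT_n(g_n,\cdot)$ converges weakly in $\ell^\infty(\mathcal W)$ to the centered Gaussian process $\mathbb T$ with covariance*
$$
\tau(1-\tau)P[(w-\pi_w)(w'-\pi_{w'})].
$$
*Moreover, $\sqrt nK_n$ converges in law to $\sup_w|\mathbb T(w)|$.*

This is the limit process of VBDN. Minimizing over $\mathcal C_n$ has no first order effect.

## 4 Bootstrap and finite sample results

Attach to the observations independent Bernoulli$(\tau)$ variables $B_i$. Let $\hat c_n$ be the $(1-\alpha+\alpha/n)$-quantile, given the data, of $\sup_w|\mathbb P_3[(B-\tau)\hat w]|$. Our test is
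$$
\phi_n=I\{K_n>\hat c_n\}.
$$

Call a test *exact for $\mathcal Q$* if it rejects with probability at most $\alpha$ whenever the covariates are fixed at arbitrary values and the $Y_i$ are independent with $P(Y_i\le g(x_i))=\tau$ for some $g\in\mathcal Q$. For designs with distinct points, this is the same as having level $\alpha$ conditionally on the covariates under every i.i.d. law in $H_0$.

For a null law with $\mathbb T\not\equiv0$, let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_w|\mathbb T(w)|$. The *oracle test*, which knows $q$, $\pi_w$ and $c_\alpha$, is
$$
\phi_n^0=I\Big\{\sqrt n\sup_w|\mathbb P_n[\psi_q(w-\pi_w)]|>c_\alpha\Big\}.
$$
Under their assumptions, the test of VBDN with a consistent critical value is asymptotically equivalent to $\phi_n^0$.

**Theorem 4.1.**

*(a) The test $\phi_n$ is exact for all $n\ge8$, $s$, $L$ and $\mathcal W$. It also has level $\alpha$ for dependent data, provided that for some $q\in\mathcal Q$ and all $i$,*
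$$
P(Y_i\le q(X_i)\mid W_1,\dots,W_n,Y_1,\dots,Y_{i-1})=\tau .
$$

*(b) Under the assumptions of Corollary 3.3, if $\mathbb T\not\equiv0$, then $P(\phi_n\ne\phi_n^0)\to0$. The same holds along every contiguous sequence of alternatives.*

*(c) Under the assumptions of Theorem 3.2, the power tends to one if $\sup_w|P[\psi_qw]|>0$.*

The next bound applies to each individual alternative that is close to a null curve, however regular that alternative is.

**Theorem 4.2.** *Let $s,L>0$. Suppose that the densities of $X$ and of $Y$ given $W$ are bounded by $M$. Suppose also that a conditional $\tau$-quantile of $Y$ given $W$ lies a.s. within $\delta$ of $g_0(X)$, where $g_0\in\mathcal Q(s,L/2)$. If $0<\delta\le c\min(1,L)$, then every test $\phi$ that is exact for $\mathcal Q(s,L)$ satisfies*
$$
E\phi\le\alpha+C\,n\,\delta^{3/2}(\delta/L)^{d/(2s)} .
$$
*The constants $c,C>0$ depend only on $s,d,\tau,M$.*

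Exact tests therefore have no asymptotic power beyond $\alpha$ when $\delta=o(n^{-2s/(3s+d)})$. For $s<d$ this includes shifts that are polynomially larger than $n^{-1/2}$.

**Corollary 4.3.** *Fix $s,L>0$. Let $Z$ be Euclidean and let $\mathcal W$ consist of the indicators of lower orthants. The following are equivalent.*

*(i) There are tests, exact for $\mathcal Q(s,L)$, that agree with $\phi_n^0$ with probability tending to one under every null law satisfying (A1)–(A3) for some $M$ and having $\mathbb T\not\equiv0$.*

*(ii) $s>d$.*

Finally, let $Z\in\mathbb R^p$ with $p=p_n$, and keep the lower orthants. Let $\mathcal P(a)$ be the set of laws satisfying (A1), (A2), $1/M\le f_X\le M$ on $[0,1]^d$, and $\sup_w|P[\psi_qw]|\ge a$.

**Theorem 4.4.** *Let $s>d$, $L=O(\log n)$ and $4\le p\le n^{1-\kappa}$ for some $\kappa>0$.*

*(a) If $a_n\sqrt{n/p}\to\infty$, then $\inf_{P\in\mathcal P(a_n)}E_P\phi_n\to1$.*

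*(b) If $a_n\sqrt{n/p}\to0$ and $M$ is large enough, then any tests $\phi_n'$ of level $\alpha$ under $H_0$ satisfy $\limsup_n\inf_{P\in\mathcal P(a_n)}E_P\phi_n'\le\alpha$.*

**Remark 4.5.** The finite sample guarantee requires $q$ to lie in the chosen ball. With $L=\log n$ this holds eventually for every $s$-Hölder curve, so the asymptotic statements need no knowledge of its norm. Theorem 4.2 concerns the level conditionally on the design. We do not determine the threshold for tests whose level is only averaged over an i.i.d. design, nor the optimal rate for $s<d$. Computing $K_n$ involves a search over sign patterns, for which we claim no efficient algorithm.

## A Appendix: Proofs

Constants $c,C$ may change between occurrences. We write $U_n=\tilde O_P(a_n)$ if $P(|U_n|>\ell^Ca_n)\to0$ for some $C$. For $s>d$ put
$$
\gamma=\frac d{\min(s,d+1)}<1,\qquad \eta=\frac{1-\gamma}9,\qquad r=n^{-1/(2+\gamma)} .
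$$
Then $r\le n^{-1/3-\eta}$ and $r^{-\gamma}/n=r^2$. By (T1) of Appendix B, $\log N(\epsilon,\mathcal Q,\|\cdot\|_\infty)\le C(L/\epsilon)^\gamma$. By Taylor's theorem, on each cube every $g\in\mathcal Q$ differs from a polynomial of degree at most $d$ by no more than
$$
CLk^{-1/\gamma}\le CLn^{-1/2-\eta}.\tag{A.1}
$$

The three lemmas below assume $s>d$, $L=O(\ell)$, conditions (A1) and (A2) with fixed $M$, and
$$
\log N_{[\,]}(\epsilon,\mathcal W,L^2(P))\le v\log(n/\epsilon),\qquad 0<\epsilon\le1.\tag{A.2}
$$
Here $P$, $\mathcal W$ and $v\ge1$ may depend on $n$.

**Lemma A.1.** $\sup_{g\in\mathcal C_n}\|g-q\|=\tilde O_P(r)$.

**Proof.** We have $P(\rho_g-\rho_q)=E\int_{q(X)}^{g(X)}(F_{Y|X}(y|X)-\tau)\,dy$. The density of $Y$ given $X$ is at least $1/(2M)$ within $1/(2M^2)$ of $q(X)$, and $|g-q|\le2L$. Hence
$$
c(1+L)^{-1}\|g-q\|^2\le P(\rho_g-\rho_q)\le M\|g-q\|^2 .\tag{A.3}
$$

The functions $\rho_g-\rho_q$ and $(g-q)^2$ vanish at $g=q$ and are $(1+4L)$-Lipschitz in $g(X)$. On $\{\|g-q\|\le\delta\}$ with $\delta\ge r$, inequality (B.2) with $\beta=\gamma$ and $u=0$ bounds their expected maximal deviations by $\ell^Cr\delta$. Use Markov's inequality for $O(\ell)$ dyadic values of $\delta$. With probability tending to one, for all $g\in\mathcal Q$ and $j=1,3$,
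$$
|(\mathbb P_j-P)(\rho_g-\rho_q)|+|(\mathbb P_j-P)(g-q)^2|\le\ell^Cr(r+\|g-q\|).\tag{A.4}
$$
Since $\mathbb P_1(\rho_{\hat q}-\rho_q)\le0$, (A.3) and (A.4) give $\|\hat q-q\|=\tilde O_P(r)$. They then give $\mathbb P_3(\rho_{\hat q}-\rho_q)=\tilde O_P(r^2)$.

Pointwise, $\rho_{\hat q}\ge(\hat q-Y)\psi_g$, so $\rho_g-\rho_{\hat q}\le\psi_g(g-\hat q)$. For $g\in\mathcal C_n$, the definition of $\mathcal C_n$ and (A.4) therefore yield
$$
\mathbb P_3(\rho_g-\rho_{\hat q})\le\ell^Cn^{-1/2}(r+\|g-q\|).
$$
As $n^{-1/2}\le r$, these bounds combine to $\|g-q\|^2\le\ell^Cr(r+\|g-q\|)$. $\Box$

Let $\Pi$ be the orthogonal projection onto $V$ for the inner product $\langle u,u'\rangle=P[f_0uu']$. In this inner product $\pi_w$ is the projection of $w$ onto the functions of $X$, so $\Pi w=\Pi\pi_w$. Since $f_0\le M$ and $E[f_0|X]\ge1/M$,
$$
\max\big(\|\Pi w-\Pi w'\|,\|\pi_w-\pi_{w'}\|\big)\le M\|w-w'\|,\qquad \|\Pi w-\pi_w\|\le M\inf_{u\in V}\|u-\pi_w\|.\tag{A.5}
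$$
Put $\Sigma_A=kP[e_Ae_A^t]$. In matrix inequalities a scalar stands for that multiple of the identity.

**Lemma A.2.** *With probability tending to one, the following statements hold.*

*(a) Every cube with $kP(X\in A)\le\ell/2$ and $\Sigma_A\succeq4M/\ell$ is retained.*

*(b) Every $u\in V$ satisfies $\|u\|_\infty^2\le C\ell k\|u\|^2$ and $\mathbb P_3u^2\le2\|u\|^2\le8M\,\mathbb P_2[\omega u^2]$.*

*(c) $|\hat\pi_w|+|\Pi w|\le C\ell^2$ for all $w$, and $\{\hat\pi_w:w\in\mathcal W\}$ has at most $n^{2v}$ elements.*

*(d) $\sup_w\|\hat\pi_w-\Pi w\|\le\ell^C\sqrt v\,n^{-1/6}$.*

**Proof.** Condition on the first block and put $\tilde f=E[\omega|W]$ and $\tilde G_A=kP[\tilde fe_Ae_A^t]$. By (A1),
$$
\tilde f\le M,\qquad|\tilde f-f_0|\le M(b+|\hat q-q|).\tag{A.6}
$$
Call $A$ *light* if $kP(X\in A)\le2\ell$. By Chernoff's bounds, outside an event of probability at most $k\exp(-cm\ell/k)\to0$, every retained cube is light, and every cube in (a) has $k\mathbb P_2(X\in A)\le\ell$.

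For light cubes, the entries of $k\omega e_Ae_A^t$, $ke_Ae_A^t$ and $k\omega e_Aw$ are bounded by $k/b\asymp n^{2/3}$ and have second moments at most $C\ell k/b$. So (B.2) with $\beta=0$ gives, uniformly over light $A$ and $w\in\mathcal W$,
$$
|\hat G_A-\tilde G_A|+|k\mathbb P_3[e_Ae_A^t]-\Sigma_A|=\tilde O_P(n^{-1/6}),\tag{A.7}
$$
$$
|k(\mathbb P_2-P)[\omega e_Aw]|=\tilde O_P(\sqrt v\,n^{-1/6}+vn^{-1/3}).\tag{A.8}
$$

*Parts (a) and (b).* Call a light cube *regular* if $\Sigma_A\succeq1/(2M\ell)$. The cubes in (a) are regular. So are the retained cubes, because $M\Sigma_A\succeq\tilde G_A\succeq1/(2\ell)$ by (A.7). On a regular cube, a polynomial $u$ of degree at most $d$ satisfies $\sup_Au^2\le C\ell kP[u^21_A]$. This is the first claim of (b).

Apply this inequality to the Taylor polynomial of $\hat q-q$. By (A.1) and Lemma A.1, $\sup_A|\hat q-q|=\tilde O_P(n^{1/4}r)=o_P(1)$, uniformly over regular cubes. By (A.6), $E[\tilde f|X]\ge1/(2M)$ on these cubes, and so $\tilde G_A\succeq\Sigma_A/(2M)$. With (A.7) this proves (a). On retained cubes, (A.7) also gives $\tilde G_A\preceq2\hat G_A$ and $k\mathbb P_3[e_Ae_A^t]\preceq2\Sigma_A$, which proves (b).

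*Part (c).* On a retained cube write $\hat\pi_w=e_A^t\hat\theta_A$ and $\Pi w=e_A^t\theta_A$, where
$$
\hat\theta_A=\hat G_A^{-1}k\mathbb P_2[\omega e_Aw],\qquad \theta_A=(kP[f_0e_Ae_A^t])^{-1}kP[f_0e_Aw].
$$
Both inverses are $O(\ell)$. Both vectors they multiply are also $O(\ell)$, because $A$ is light and $k\mathbb P_2[\omega1_A]$ is an entry of $\hat G_A$. This proves the bound.

Next, $\hat\pi_w$ depends on $w$ only through its values on the second block. Cover $\mathcal W$ by at most $n^{3v/2}$ brackets of size $n^{-1/2}$. The indicators in one bracket agree outside a set of probability at most $1/n$. The expected number of value patterns is thus at most $n^{3v/2}(1+1/n)^m$, and Markov's inequality completes (c).

*Part (d).* By (c) we may assume $v\le n^{1/3}$. The normal equations for $\theta_A$ give
$$
\hat G_A(\hat\theta_A-\theta_A)=k(\mathbb P_2-P)[\omega e_A(w-e_A^t\theta_A)]+kP[(\tilde f-f_0)e_A(w-e_A^t\theta_A)].
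$$
By (A.7), (A.8) and the Cauchy–Schwarz inequality,
$$
\sup_A|\hat\pi_w-\Pi w|^2\le\ell^C\big(vn^{-1/3}+kP[1_A(\tilde f-f_0)^2]\big).
$$
Multiply by $P(X\in A)\le2\ell/k$ and sum over the retained cubes. Since $\|\tilde f-f_0\|=\tilde O_P(n^{-1/6})$ by (A.6) and Lemma A.1, this proves (d). $\Box$

**Lemma A.3.** $\displaystyle\sup_{g\in\mathcal C_n}\sup_w|T_n(g,w)-T_n(q,w)|=\tilde O_P\big(n^{-\eta}\sqrt{v/n}+v/n\big)$.

**Proof.** By Lemma A.1 it suffices to take the supremum over $g\in\mathcal Q$ with $\|g-q\|\le\ell^Cr$. Condition on a pilot sample for which Lemma A.2(c) and (d) hold. The difference is $\mathbb P_3[(\psi_g-\psi_q)\hat w]$.

We first bound its mean. By (A1),
$$
P[(\psi_g-\psi_q)\hat w]=\langle(g-q)1_{\hat D},\,w-\Pi w\rangle+\langle g-q,\,\Pi w-\hat\pi_w\rangle+O(\ell^Cr^2).
$$
The function $w-\Pi w$ is orthogonal to $V$, so the first term is $O(\ell^Cn^{-1/2-\eta})$ by (A.1). The second is at most $\ell^Cr\sqrt v\,n^{-1/6}\le\ell^Cn^{-\eta}\sqrt{v/n}$ in absolute value. Also $r^2\le n^{-1/2-\eta}$.

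Now consider the centered part. The functions $(\psi_g-\psi_q)\hat w$ are bounded by $C\ell^2$. Their second moments are at most $\ell^Cr$, because $P(\psi_g-\psi_q)^2\le M\|g-q\|$. A uniform $\epsilon^2$-net of $\mathcal Q$ yields brackets $[\psi_{g-\epsilon^2},\psi_{g+\epsilon^2}]$ of size at most $\sqrt{2M}\epsilon$. Combine these with the brackets for $\mathcal W$ and the at most $n^{2v}$ possible functions $\hat\pi_w$. The resulting bracketing entropy is at most
$$
\ell^C\{\epsilon^{-2\gamma}+v\log(e+1/\epsilon)\}.
$$
Since $2\gamma<2$, inequality (B.2) bounds the expected maximal deviation by
$$
\ell^C\Big\{\frac{r^{(1-\gamma)/2}+\sqrt{rv}}{\sqrt n}+r^2+\frac vn\Big\}.
$$
This has the stated order because $r\le n^{-1/3}$. $\Box$

**Proof of Theorem 3.2.** Here (A.2) holds with bounded $v$. Let $x$ be a Lebesgue point of $f_X$ with $0<f_X(x)<\infty$, and let $A$ be the cube containing it. Then $kP(X\in A)\to f_X(x)$, and $\Sigma_A$ tends to $f_X(x)$ times a fixed positive definite matrix. So $A$ eventually satisfies the conditions of Lemma A.2(a). Dominated convergence gives $P(X\in\hat D)\to1$ in probability.

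Let $\xi$ denote either $\psi_q$ or $B-\tau$. In both cases $\xi+\tau$ is Bernoulli$(\tau)$ given $X$. The map $w\mapsto\pi_w$ preserves order and is Lipschitz on $L^2(P)$, so it maps brackets to brackets. Hence $\{\xi w\}$, $\{\xi\pi_w\}$ and $\{\xi(w-\pi_w)\}$ are Donsker classes by (T2). We claim that
$$
\sup_w\big|\mathbb P_3[\xi\hat w]-P[\xi w1_{\hat D}]-(\mathbb P_3-P)[\xi(w-\pi_w)]\big|=o_P(n^{-1/2}).\tag{A.9}
$$
Up to sign, the expression inside the absolute value is
$$
(\mathbb P_3-P)[\xi w1_{\hat D^c}]+\mathbb P_3[\xi(\hat\pi_w-\Pi w)]+\mathbb P_3[\xi(\Pi w-\pi_w)].
$$
We treat the three terms conditionally on the pilot sample.

The first class has polynomial bracketing numbers by (S). Inequality (B.1) with $\delta^2=P(X\notin\hat D)+n^{-1/2}=o_P(1)$ shows that the first term is uniformly $o_P(n^{-1/2})$.

The second term is centered. By Lemma A.2(b) and (A.5), $\|\Pi w-\Pi w'\|_\infty\le C\sqrt{\ell k}\,\|w-w'\|$. With Lemma A.2(c), its class therefore has bracketing entropy $O(\log(n/\epsilon))$. Lemma A.2(d) and (B.2) show that this term is uniformly $\tilde O_P(n^{-2/3})$.

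For the third term, first fix $w$. Step functions on the cubes approximate $\pi_w$ in $L^2(P)$, because continuous functions are dense. Since $P(X\in\hat D)\to1$, (A.5) gives $\|\Pi w-\pi_w\|=o_P(1)$. By Chebyshev's inequality the term is $o_P(n^{-1/2})$ for this $w$.

To make this uniform, condition also on the $X_i$ of the third block. By Lemma A.2(b), (A.5) and (T3), the process $\sqrt N\mathbb P_3[\xi\Pi w]$ is sub-Gaussian for the metric $C\|w-w'\|$, and so it is asymptotically equicontinuous. The process $\sqrt N\mathbb P_3[\xi\pi_w]$ is asymptotically equicontinuous for the same metric. As $\mathcal W$ is totally bounded, (A.9) follows.

Now take $\xi=\psi_q$ and apply Lemma A.3. Replacing $\mathbb P_3-P$ by $\mathbb P_n-P$ on a Donsker class costs $O_P(\sqrt m/n)=o_P(n^{-1/2})$. $\Box$

**Proof of Theorem 4.1.** (a) Condition on all covariates and on the pilot sample. This fixes $\hat q$, the weights $\hat w$ and $\hat c_n$. The variables $I\{Y_i\le q(X_i)\}$ of the third block are then independent Bernoulli$(\tau)$.

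Hoeffding's inequality gives $P(q\notin\mathcal C_n)\le\alpha/n$. Moreover, $\sup_w|T_n(q,w)|$ has exactly the bootstrap distribution, so it exceeds $\hat c_n$ with probability at most $\alpha-\alpha/n$. Rejection implies one of these two events.

(b), (c) By (A.9) with $\xi=B-\tau$, the scaled bootstrap process equals $\sqrt N\mathbb P_3[(B-\tau)(w-\pi_w)]+o_P(1)$ uniformly in $w$. Given the data, the finite-dimensional laws of the latter converge to those of $\mathbb T$, by Lindeberg's theorem and the law of large numbers. It is asymptotically equicontinuous unconditionally, and hence conditionally in probability by Markov's inequality. Thus $\sqrt n\hat c_n=O_P(1)$, and if $\mathbb T\not\equiv0$, then $\sqrt n\hat c_n\to c_\alpha$ in probability by (T5).

Under $H_0$, Theorem 3.2 shows that $\sqrt nK_n$ differs from the oracle statistic by $o_P(1)$. Their common limit has no atom at $c_\alpha$, so $P(\phi_n\ne\phi_n^0)\to0$. Contiguity preserves this. In case (c), $K_n\to\sup_w|P[\psi_qw]|>0$ while $\hat c_n\to0$. $\Box$

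**Proof of Theorem 4.2.** Fix the design and let $P_i$ be the conditional law of $Y_i$. We construct a mixture of null laws that is close to $\bigotimes_iP_i$.

*Step 1: decomposition of $P_i$.* Cut the line at $g_0(x_i)\pm\delta$. The three pieces have masses $\tau-a_i$, $c_i=a_i+a_i'$ and $1-\tau-a_i'$, where $a_i,a_i'\ge0$ and $c_i\le2M\delta$. Let $\nu_i^-,\nu_i^0,\nu_i^+$ be the normalized restrictions of $P_i$ to them. If $c_i=0$, take $\nu_i^0$ uniform on the middle piece. Put $\vartheta=\min(\tau,1-\tau)/2$. We may assume $2M\delta\le\vartheta$.

Define the probability measures
$$
\mu_i=\tau\nu_i^-+(1-\tau)\nu_i^+
$$
and, for $|y-g_0(x_i)|\le\delta$ and $u=\nu_i^0((-\infty,y])$,
$$
\mu_{i,y}=(\tau-\vartheta u)\nu_i^-+\vartheta\nu_i^0+(1-\tau-\vartheta(1-u))\nu_i^+ .
$$
Both give mass $\tau$ to $(-\infty,y]$. Their mixture is
$$
P_{i,y}=\Big(1-\frac{c_i}\vartheta\Big)\mu_i+\frac{c_i}\vartheta\mu_{i,y}=P_i+(a_i-c_iu)(\nu_i^--\nu_i^+).
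$$
Both outer pieces have $P_i$-mass at least $\vartheta$, and $|a_i-c_iu|\le c_i$. Therefore
$$
\mathrm{KL}(P_{i,y}\|P_i)\le\chi^2(P_{i,y}\|P_i)\le2c_i^2/\vartheta\le C\delta^2 .\tag{A.10}
$$
Let $y_i$ be a $\tau$-quantile of $P_i$ within $\delta$ of $g_0(x_i)$. For $y=y_i$ we have $c_iu=a_i$, so $P_{i,y_i}=P_i$.

*Step 2: a random curve.* Declare each index $i$ *active* with probability $c_i/\vartheta$, independently. Call $i$ *free* if no active $j<i$ has $|x_j-x_i|\le2h$, where $h$ is chosen below. Let $\varphi$ be smooth and supported in the unit ball, with $0\le\varphi\le1=\varphi(0)$. Put
$$
g(x)=g_0(x)+\sum_{i\text{ active and free}}(y_i-g_0(x_i))\,\varphi\Big(\frac{x-x_i}h\Big).
$$
The bumps have disjoint supports. Hence $|g-g_0|\le\delta$, and $g-g_0\in\mathcal Q(s,C_0\delta h^{-s})$ if $h\le1$. Choose $h=(2C_0\delta/L)^{1/s}$, which is at most one if $c$ is small. Then $g\in\mathcal Q(s,L)$.

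Put $\tilde y_i=y_i$ if $i$ is free. Otherwise let $\tilde y_i$ be the value at $x_i$ of $g_0$ plus the bumps with index smaller than $i$. In either case, $\tilde y_i$ depends only on which earlier indices are active. If $i$ is active, no later bump reaches $x_i$. If it is also free, no earlier bump does. Thus $g(x_i)=\tilde y_i$ for every active $i$.

*Step 3: the mixture.* Given the active set, draw the $Y_i$ independently, from $\mu_{i,\tilde y_i}$ if $i$ is active and from $\mu_i$ otherwise. Each of these laws gives mass $\tau$ to $(-\infty,g(x_i)]$. The resulting mixture $Q$ therefore satisfies $E_Q\phi\le\alpha$.

Given the earlier responses and activations, $Y_i$ has law $P_{i,\tilde y_i}$, and this equals $P_i$ when $i$ is free. The chain rule, convexity of the divergence and (A.10) give
$$
\mathrm{KL}\Big(Q\,\Big\|\bigotimes_iP_i\Big)\le C\delta^2\sum_i\Pr(i\text{ is not free})\le C\delta^3\,\#\{(j,i):j<i,\ |x_i-x_j|\le2h\}.
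$$
The expectation of the right side over the design is at most $Cn^2\delta^3h^d$. The inequalities of Pinsker and Jensen finish the proof. $\Box$

**Proof of Corollary 4.3.** Orthants satisfy (S), so (ii) implies (i) by Theorem 4.1. Now let $s\le d$. Take $X$ and $Z$ uniform on unit cubes and $U$ normal with variance one and $\tau$-quantile zero, all independent. Put
$$
Y=\lambda\big(U+tn^{-1/2}Z^{(1)}\big),\qquad\lambda>0,
$$
where $Z^{(1)}$ is the first coordinate of $Z$. For $t=0$ this is a null law of the kind in (i). For fixed $t$ the sample laws are contiguous to it.

The power of $\phi_n^0$ does not depend on $\lambda$. For $w=I\{Z^{(1)}\le1/2\}$, the variable $\sqrt n\mathbb P_n[\psi_0(w-1/2)]$ has variance at most one, and its mean converges to a positive multiple of $t$. So we can fix $t$ such that the lower limit of this power exceeds $(1+\alpha)/2$.

Apply Theorem 4.2 to $Y/\lambda$, with radius $L/\lambda$ and $\delta=tn^{-1/2}$. Every exact test has power at most
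$$
\alpha+C_t\,n^{(s-d)/(4s)}(\lambda/L)^{d/(2s)} .
$$
For small $\lambda$ this is below $(1+\alpha)/2$. By contiguity, (i) would force the two powers to be asymptotically equal, a contradiction. $\Box$

**Proof of Theorem 4.4.** (a) In each coordinate, the half-lines are covered by $C(d+p)/\epsilon^2$ brackets of probability at most $\epsilon^2/(d+p)$. Taking products gives (A.2) with $v=Cp$.

Consider any sequence of laws in $\mathcal P(a_n)$. By Lemma A.2(a), all cubes are retained with probability tending to one. Then, for both choices of $\xi$,
$$
\mathbb P_3[\xi\hat w]-P[\xi w]=(\mathbb P_3-P)[\xi w]-\mathbb P_3[\xi\hat\pi_w].
$$
Lower orthants have VC dimension $d+p$, so the first term is uniformly $O_P(\sqrt{p/n})$ by (T4). Since $\hat\pi_w$ is a weighted least squares projection, Lemma A.2(b) gives
$$
\mathbb P_3(\hat\pi_w-\hat\pi_{w'})^2\le8M\,\mathbb P_2[\omega(w-w')^2],\qquad w,w'\in\mathcal W\cup\{0\}.
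$$
Also $\mathbb P_2\omega=O_P(1)$. Apply (T3) given the pilot sample and the $X_i$, using the entropy bound of (T4) for the probability measure proportional to $\omega\mathbb P_2$. This shows that the second term is also uniformly $O_P(\sqrt{p/n})$.

The remainder in Lemma A.3 is $o_P(\sqrt{p/n})$, because $p\le n^{1-\kappa}$. Hence $K_n\ge a_n-O_P(\sqrt{p/n})$ and $\hat c_n=O_P(\sqrt{p/n})$, which proves (a).

(b) Let $t=\lfloor p/4\rfloor$, and label $4t$ coordinates of $Z$ by $\{1,2\}\times\{1,\dots,t\}\times\{\pm1\}$. Let $Z$ have ones at $(1,J_1,S_1)$ and $(2,J_2,S_2)$ and zeros elsewhere, where the indices $J_1,J_2$ and the signs $S_1,S_2$ are independent and uniform. Let $X$ be uniform and independent of $(Y,Z)$. For $\sigma\in\{\pm1\}^{2\times t}$ put
$$
h_\sigma(Z)=S_1\sigma_{1J_1}S_2\sigma_{2J_2}.
$$

Let $f_U$ be the density of the variable $U$ above. Choose a smooth compactly supported $\zeta$ with $\int\zeta f_U=0$ and $\int_{-\infty}^0\zeta f_U=1$. Under $P_\sigma$, give $Y$ the conditional density $f_U(y)\{1+4a_nh_\sigma(Z)\zeta(y)\}$.

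As $Eh_\sigma=0$, we have $q=0$, and (A1) and (A2) hold for large $n$ and $M$. Consider the orthant whose corner has ones in the $X$-coordinates and at the coordinates $(j,i,\sigma_{ji})$, and zeros elsewhere. It has probability $1/4$, and $h_\sigma=1$ on it. Thus $P_\sigma\in\mathcal P(a_n)$.

Let $P_0$ be the null law with conditional density $f_U$. The likelihood ratio of the uniform mixture of the $P_\sigma^n$ with respect to $P_0^n$ has second moment $E(1+Ca_n^2R_1R_2)^n$, where $R_1,R_2$ are independent averages of $t$ random signs. With $\lambda=Cna_n^2=o(t)$, this is at most
$$
Ee^{\lambda R_1R_2}\le Ee^{\lambda^2R_2^2/(2t)}\le(1-\lambda^2/t^2)^{-1/2}\to1 .
$$
So the total variation distance between the mixture and $P_0^n$ tends to zero. $\Box$

## B Technical results

Numbered results in (T1)–(T4) refer to van der Vaart and Wellner (1996).

**(T1)** [Theorem 2.7.1.] $\log N(\epsilon,\mathcal Q(s,L),\|\cdot\|_\infty)\le C(L/\epsilon)^{d/s}$.

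**(T2)** [Lemma 3.4.2 and Theorem 2.5.6.] Suppose that $|f|\le R$ and $\|f\|\le\delta$ for all $f\in\mathcal F$, and put $J=\int_0^\delta\{1+\log N_{[\,]}(\epsilon,\mathcal F,L^2(P))\}^{1/2}d\epsilon$. For a block of size $n_j$,
$$
E\sup_{\mathcal F}|(\mathbb P_j-P)f|\le C\Big(\frac J{\sqrt{n_j}}+\frac{RJ^2}{\delta^2n_j}\Big).\tag{B.1}
$$
A fixed class with $J<\infty$ is Donsker.

We use the following consequence. Suppose that $\delta\ge1/n$ and that the bracketing entropy is at most $\ell^C\{\epsilon^{-\beta}+u\log(e+1/\epsilon)\}$, with fixed $\beta\in[0,2)$ and any $u\ge0$. Put $H=1+\delta^{-\beta}+u$. Integration gives $J\le\ell^C\delta\sqrt H$. Since $n_j\ge cn/\ell$,
$$
E\sup_{\mathcal F}|(\mathbb P_j-P)f|\le\ell^C\big(\delta\sqrt{H/n}+RH/n\big).\tag{B.2}
$$

**(T3)** [Hoeffding's inequality and Corollary 2.2.8.] Independent centered Bernoulli variables $\xi_i$ satisfy $P(\sum a_i\xi_i>t)\le\exp(-2t^2/\sum a_i^2)$ for $t>0$. Thus $a\mapsto\sum a_i\xi_i$ is sub-Gaussian for the Euclidean metric. A separable process $S$ that is sub-Gaussian for a semimetric $\varrho$ satisfies
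$$
E\sup_{\varrho(w,w')\le\delta}|S_w-S_{w'}|\le C\int_0^\delta\sqrt{\log N(\epsilon/2,\varrho)}\,d\epsilon .
$$

**(T4)** [Theorems 2.6.4 and 2.14.1.] An indicator class of VC dimension $v\ge1$ has $\log N(\epsilon,\mathcal W,L^2(Q))\le Cv\log(e/\epsilon)$ for every probability measure $Q$ and $0<\epsilon\le1$. Consequently, $E\sup_w|(\mathbb P_3-P)[\xi w]|\le C\sqrt{v/N}$ whenever $|\xi|\le1$.

**(T5)** [Davydov et al. (1998), Theorem 11.1.] The supremum norm of a tight centered Gaussian process that is not identically zero has a continuous distribution function, which is strictly increasing on $[0,\infty)$.
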